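# Overlapped Chunked Codes with Multidimensional Chunks: The Aperture Needed to Match a Dense Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlapped chunked codes (OCC) of Heidarzadeh and Banihashemi arrange $k$ message packets on a cycle and use arcs as chunks. We replace the cycle by a $d$-dimensional torus and the arcs by cubes. We ask how large the chunks must be for the binary code, with uniformly random chunk choices over one erasure link, to have the limiting overhead distribution of a dense code. For $d=1$, the chunk size must grow faster than $\sqrt k$. We find the exact limit law at this scale, and show that their rank conjecture holds for exactly one of its four classes of matrices. For a fixed overlap parameter $\tau$, the threshold drops to $\Theta(\ln^{3/2}k)$ when $d=2$. For $d\ge3$, it is sharp at $2\ln k/(1-\tau^{-d}\ln4)$, while no overlap pattern can go below $(2-o(1))\ln k$. Over line networks of fixed length with worst-case schedules, polylogarithmic chunks with $d\geq2$ give the same distribution when only dense packets are counted.

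## I. Introduction

A binary random linear code (a dense code) recovers $k$ message packets from about $k+1.6$ received packets on average, but each of its packets combines about $k/2$ message packets. Chunked codes [2] reduce this cost by coding within chunks of $\alpha$ packets, where $\alpha$ is called the aperture size. Overlapped chunked codes [3], [4] let chunks share message packets, so that a chunk which receives too few packets can be helped by its neighbors.

Heidarzadeh and Banihashemi [1] analyze OCC whose chunks are arcs of a cycle. Their analysis rests on a conjecture, extending one of Studholme and Blake [6], that an overlap of a fixed multiple of $\sqrt k$ gives the full-rank guarantee of a dense matrix. We ask whether $\sqrt k$ is the price of contiguous chunks, or only the price of arranging them in one dimension. To our knowledge, this question has not been considered.

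Earlier results concern other regimes. Row-and-column overlaps and random overlaps were studied in [4] and [5]. Dietzfelbinger and Walzer [7] showed that randomly placed one-dimensional bands of logarithmic width give independent rows when the matrix is a constant factor away from square. Mészáros [8] proved the dense rank law for square band matrices of logarithmic width, and other zero patterns are treated in [9]. In [8] and [9], the supports of the rows are prescribed, whereas a transmitter that is blind to erasures chooses them at random. For matrices with independent entries, an average row weight just above $\ln k$ gives the dense law [10].

The contributions of this paper are the following. The first three concern one erasure link, and for $d\ge2$ the overlap parameter is fixed and the number of chunks grows.

- For $d=1$ and overlap $c\sqrt k$, the limiting full-rank probability is the dense one multiplied by the Kuiper distribution function at $c$. The conjecture of [1] is true for regular symmetric matrices and false for its other three classes.
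- For $d=2$, the threshold aperture is $\Theta(\ln^{3/2}k)$. A constant-factor change in the aperture takes the overhead from $\Omega(\sqrt k\ln^{3/4}k)$ packets to that of a dense code.
- For $d\ge3$, we find the threshold together with its constant. As the overlap parameter grows, this constant tends to the best one possible for any overlap pattern.
- Over a line network of fixed length with a worst-case schedule, polylogarithmic apertures with $d\ge2$ let the sink decode from $k+O(1)$ dense packets.

The three regimes parallel those of minimax grid matching [11], [13], and for $d=2$ we use the matching theorems of [11], [12]. For $d\ge3$, the matching bound of [13] does not give the constant. There we combine a contour argument, in the spirit of those for the random-field Ising model [15], with the Poisson-equation approach to matching [16]. Proofs are given in the appendices.

## II. Model and Problem Statement

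Let $d\ge1$, $b\ge1$ and $L\ge\tau\ge2$ be integers. Put $V=\mathbb Z_L^d$, $q=L^d$ and $A=\{0,\dots,\tau-1\}^d$. The $k=bq$ message packets are divided into *blocks* of size $b$, indexed by $V$. For $\omega\in V$, *chunk* $\omega$ is the union of the blocks in $\omega+A$. The aperture size is thus $\alpha=b\tau^d$. For $d=1$, this is the OCC of [1] with overlap parameter $\tau$ and overlap $\gamma=(\tau-1)b$.

For each packet, the source picks a uniformly random chunk and sends a uniformly random binary combination of its message packets. Except in Section VI, there is one link, whose erasures and delays are arbitrary but independent of these choices. The rows of the decoding matrix are then independent. Each has a uniform *index* $\omega\in V$, uniform entries on chunk $\omega$, and zeros elsewhere.

Let $M_n$ consist of the first $n$ rows, and let $r(\cdot)$ denote the binary rank. The *overhead*, measured in packets, is
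$$X=\min\{n:r(M_n)=k\}-k .$$
For a dense code, $\Pr[X\le m]$ tends to
$$F(m)=\prod_{i>m}(1-2^{-i}).$$
We call a sequence of codes *dense-like* if $\Pr[X\le m]\to F(m)$ for every integer $m\ge0$. The problem is to find the smallest aperture for which an OCC is dense-like.

All limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one. For $d=1$, both $b$ and $\tau$ may depend on $k$. For $d\ge2$, we assume throughout that $d$ and $\tau$ are fixed and that $L\to\infty$.

## III. OCC with Arbitrary Chunk Choices

The chunks containing block $v$ form the *cube* $Q_v=v-A$. For a set $U\subseteq V$ of chunks, let $U^\circ=\{v:Q_v\subseteq U\}$. These are the blocks that appear in no chunk outside $U$. Let $N(U)$ count the rows, among the first $k$, whose index is in $U$. Define
$$\xi(U)=N(U)-b|U|,\qquad H(U)=N(U)-b|U^\circ| .$$
Full rank requires at least $b|U^\circ|$ rows with index in $U$. In particular,
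$$X\ge -H(U)\quad\text{for every }U. \tag{1}$$

Call $U$ *admissible* if it is a union of cubes and $U\ne\emptyset,V$. Put
$$Z=\sum_{U\text{ admissible}}2^{-H(U)} .$$
Counting kernel vectors by their supports is standard, and [8] does so for all moments. The next lemma shows that here the first moment is enough.

**Lemma 1.** *Fix the indices of all rows arbitrarily. For all integers $m\ge0$ and $0\le s\le k$,*
$$\big|\Pr[X\le m]-F(m)\big|\le2^{1-s}+2^{s+1}Z .$$

Letting $k\to\infty$ and then $s\to\infty$, we see that a code is dense-like whenever $Z\to0$ in probability.

## IV. OCC with One-Dimensional Apertures

An arc of chunks shares only its two ends with the other chunks, while the number of rows in a long arc fluctuates on the scale $\sqrt k$. These fluctuations are governed by the range of a standard Brownian bridge. Its distribution function is Kuiper's [17]:
$$K(c)=1-2\sum_{j\ge1}(4j^2c^2-1)e^{-2j^2c^2}\qquad(0<c<\infty).$$
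It is continuous, with $K(0)=0$, $K(\infty)=1$, and $K(c)<1$ for finite $c$.

**Theorem 1.** *Let $d=1$ and $\gamma/\sqrt k\to c\in[0,\infty]$. For every fixed $m\ge0$,*
$$\Pr[X\le m]\to K(c)F(m).$$
*Moreover, $\liminf\Pr[X>y\sqrt k]\ge1-K(c+y)$ for every $y>0$. In particular, the code is dense-like if and only if $\alpha/\sqrt k\to\infty$.*

In the terminology of [1], $M_n$ is an *irregular symmetric* banded matrix. In a *regular* matrix, every index is used equally often. In an *asymmetric* matrix, the chunks that wrap around the cycle are omitted.

Conjecture 1 of [1] concerns $n\times k$ matrices of these four classes with constant $\tau$. It asserts that, for every $\epsilon>0$ and all large $k$, the rank is $k$ with probability at least $1-\epsilon$ whenever $n\ge k+\log_2(1/\epsilon)$ and the overlap is large enough. The required overlap is $\gamma\ge2\sqrt k$ in the symmetric case, and $\gamma\ge\tau^2\sqrt k/(\tau-1)$ in the asymmetric case.

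**Theorem 2.** *The conjecture holds for regular symmetric matrices, for which $\gamma\ge3\log_2k$ already suffices. It fails, with $\tau=2$, for each of the other three classes.*

The counterexamples have a growing number of chunks. In [1], the conjecture is applied to a constant number of chunks at a time, so Theorem 2 does not by itself refute the theorems stated there.

## V. OCC with Multidimensional Apertures

Let $d\ge2$. Regard $V$ as a graph with nearest-neighbor edges, and let $\partial U$ be the set of edges between $U$ and its complement. Call block $v$ *mixed* for $U$ if $Q_v$ meets both $U$ and its complement. Define
$$\phi_v(U)=\tau^{-d}|Q_v\cap U|-\mathbf 1[Q_v\subseteq U],\qquad \eta=\frac1{2d\tau^{2d}} .$$
Then $\phi_v(U)\ge\tau^{-d}$ for mixed $v$, and $\phi_v(U)=0$ otherwise. Also $\sum_v\phi_v(U)=|U|-|U^\circ|$. Every edge lies in a cube, and a cube has at most $d\tau^d$ edges. Hence
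$$H(U)=\xi(U)+b\sum_v\phi_v(U)\ \ge\ \xi(U)+2\eta b|\partial U| . \tag{2}$$
The surplus provided by the overlap therefore grows with the boundary of $U$.

**Lemma 2.** *If $\eta b\ge2\log_2(dk)$ and $|\xi(U)|\le\eta b|\partial U|$ for all $U$, then $Z\le4/k$.*

In two dimensions, the boundary of a square and the fluctuation of its row count both grow linearly in its side. Sets of all sizes then affect the threshold.

**Theorem 3.** *Let $d=2$. There are constants $0<c_1<c_2$, depending only on $\tau$, such that:*

*(i) if $\alpha\ge c_2\ln^{3/2}k$, the code is dense-like;*

*(ii) if $\alpha\le c_1\ln^{3/2}k$, then $X>c_1\sqrt k\ln^{3/4}k$ w.h.p.*

In higher dimensions, the boundary term dominates for all large sets. Among the bounded sets, a single block turns out to be the most likely cause of failure.

**Theorem 4.** *Let $d\ge3$, fix $0<\delta<1$, and put*
$$\alpha^*=\frac{2\ln k}{1-\tau^{-d}\ln4}.$$

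*(i) If $\alpha\ge(1+\delta)\alpha^*$, the code is dense-like.*

*(ii) If $\alpha\le(1-\delta)\alpha^*$, then $X>\delta k/4$ w.h.p.*

## VI. OCC over Line Networks

Consider a line network of length $l$ with a worst-case schedule of capacity $2k$, fixed in advance. Every link delivers $2k$ packets, possibly reordered, and the $i$th departure from each interior node follows its $i$th arrival. For each transmission, an interior node picks a uniform chunk $\omega$. It sends a uniform binary combination of the packets of that chunk (the $\omega$-packets) which it holds.

Each $\omega$-packet is a combination of the $\omega$-packets delivered on the first link. We call the coefficients its *transfer vector*. A received packet is *dense* if its transfer vector is linearly independent of those of the $\omega$-packets received earlier by the same node. The other packets are redundant whatever the source has sent, so no choice of overlap can make them useful.

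**Theorem 5.** *Let $d\geq2$. There is a constant $c_3=c_3(d,\tau)$ with the following property. Suppose that $\alpha\ge c_3l^2\ln^3k$ if $d=2$, or $\alpha\ge c_3l^2\ln^2k$ if $d\ge3$. Then, for every fixed $m\ge0$ and any such schedule, the sink receives at least $k+m$ dense packets w.h.p. The first $k+m$ of them determine the message with probability tending to $F(m)$.*

This theorem counts dense packets only. It does not give a constant overhead in received packets, and we do not claim that its conditions are tight.

## VII. Comparison Results

The following coupon-collector bound applies to every overlap pattern.

**Lemma 3.** *Fix $0<\delta<1$. Let each row independently draw its chunk from the same arbitrary distribution on sets of at most $(2-\delta)\ln k$ message packets, and have uniform entries on that chunk. Then, for every fixed $m$, the matrix $M_{k+m}$ has a zero column w.h.p.*

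For $d=3$, the threshold $\alpha^*$ is about $2.42\ln k$ when $\tau=2$, and $2.04\ln k$ when $\tau=4$. Thus no overlap pattern, however far from contiguous, improves much on three-dimensional cubes.

The two-dimensional code has a slightly larger aperture, but it can be decoded cheaply by George's nested dissection [18]. As in [1], costs are counted in packet operations, and computations on the encoding vectors are not counted.

**Lemma 4.** *For $d=2$, a system of rank $k$ can be solved with $O(\alpha\ln k)$ packet operations per message packet.*

A dense-like OCC with $d=2$ can therefore have encoding cost $O(\ln^{3/2}k)$ and decoding cost $O(\ln^{5/2}k)$. With $d=1$, a typical packet of a dense-like OCC must combine far more than $\sqrt k$ message packets.

*Example.* For $d=1$ and $\gamma=c\sqrt k$, no constant overhead brings the limiting message error rate below $1-K(c)$:

| $c$ | $1.5$ | $2$ | $2.5$ | $3$ |
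|---|---|---|---|---|
| $1-K(c)$ | $0.18$ | $1.0\times10^{-2}$ | $1.8\times10^{-4}$ | $1.1\times10^{-6}$ |

The floor is only one percent at the conjectured value $c=2$, which may explain why simulations supported the conjecture.

## Appendix I: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathcal K=\{x\in\mathbb F_2^k:M_{k-s}x=0\}$. For $x\ne0$, let $U(x)$ be the set of chunks on which $x$ does not vanish. This set is a union of cubes, and $x$ is supported on the blocks of $U(x)^\circ$. Call $x\neq0$ *local* if $U(x)\ne V$.

A row annihilates $x$ with probability $1/2$ if its index is in $U(x)$, and surely otherwise. For admissible $U$, at most $2^{b|U^\circ|}$ vectors have $U(x)=U$. Each of them lies in $\mathcal K$ with probability at most $2^{s-N(U)}$. So the expected number of local vectors in $\mathcal K$ is at most $2^sZ$. Every other nonzero vector lies in $\mathcal K$ with probability $2^{s-k}$. Thus
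$$\mathbb E|\mathcal K|\le1+2^s+2^sZ .$$
Since $|\mathcal K|$ is a power of two and is at least $2^s$, Markov's inequality applied to $|\mathcal K|-2^s$ gives $\Pr[\dim\mathcal K>s]\le2^{-s}+Z$.

Hence, except with probability at most $2^{-s}+2^{s+1}Z$, the space $\mathcal K$ has dimension $s$ and contains no local vector. In that event, its projection onto every chunk is injective. The later rows, whatever their indices, then restrict to independent uniform linear functionals on $\mathcal K$. The next $s+m$ of them span the dual of $\mathcal K$ with probability $\prod_{i=m+1}^{m+s}(1-2^{-i})$, which is within $2^{-s}$ of $F(m)$. ∎

*Proof of Lemma 2.* A set is determined by its boundary up to complementation. So at most $2(dk)^p$ sets have $|\partial U|=p$. By (2),
$$Z\le2\sum_{p\ge1}(dk)^p2^{-\eta bp}\le4/k .\qquad∎$$

## Appendix II: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $R$ be the maximum of $|\xi(I)|$ over arcs $I$. An admissible set $U$ consists of $j\ge1$ maximal arcs, each of length at least $\tau$. Hence $|U^\circ|=|U|-j(\tau-1)$, and $H(U)\ge j(\gamma-R)$. There are at most $k^{2j}$ such sets, so
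$$R\le\gamma-3\log_2k\quad\Longrightarrow\quad Z\le2/k. \tag{3}$$
Since $\xi(V)=0$ and the complement of an arc is an arc, some arc $I$ has $\xi(I)=-R$. It satisfies $b|I^\circ|\ge b|I|-\gamma$, so (1) gives
$$X\ge R-\gamma. \tag{4}$$

Generate the indices as $\lfloor qY_i\rfloor$, with $Y_i$ independent and uniform on $[0,1)$. Then $R/\sqrt k$ is the range of the empirical process of $Y_1,\dots,Y_k$ over the multiples of $1/q$. It is therefore bounded in probability. With (3) and Lemma 1, this settles the case $c=\infty$.

If $c<\infty$, then $q\ge k/\gamma\to\infty$. By Donsker's theorem, the distribution function of $R/\sqrt k$ converges to $K$. Consider three events determined by the indices:

- The event in (3) has probability tending to $K(c)$. On it, the conditional probability of $X\le m$ tends to $F(m)$ uniformly, by Lemma 1.
- The event $R>\gamma+m$ forces $X>m$, by (4).
- The remaining event has probability tending to zero, since $K$ is continuous.

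This proves the first claim. The second follows from (4). The last follows by passing to subsequences, since $\alpha/2\le\gamma<\alpha$. ∎

We next use an elementary fact. For $h\ge b$, the columns of a uniform $h\times b$ binary matrix are dependent with probability
$$1-\prod_{i=0}^{b-1}(1-2^{i-h})\ \ge\ 2^{b-1-h}. \tag{5}$$

*Proof of Theorem 2. Regular symmetric matrices.* Order the rows so that every index occurs $b$ times among the first $k$. Then $R=0$, and (3) applies. For $\epsilon<1$, take $m=\lceil\log_2(1/\epsilon)\rceil\le n-k$. By Lemma 1, the failure probability is at most $1-F(m)+o(1)$. This is eventually below $\epsilon$, because $1-F(m)<2^{-m}\le\epsilon$.

*Irregular symmetric matrices.* Take $\tau=2$ and $b=4q$, so that $\gamma=2\sqrt k$. By Theorem 1, for every fixed $n-k$, the limiting failure probability is at least $1-K(2)>30e^{-8}>0.01$.

*Asymmetric matrices.* Take $\tau=2$ and $\chi$ chunks, so that $k=(\chi+1)b$. Let $b=16(\chi+1)$ and $n=\chi(b+17)$. Then $\gamma=b=4\sqrt k$, as the conjecture requires, and $n-k=\chi-16\to\infty$.

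The first $b$ columns belong to the first chunk only. This chunk has exactly $b+17$ rows in the regular case. In the irregular case, its row count is binomial with integer mean $b+17$, so it is at most $b+17$ with probability at least $1/2$. By (5), the failure probability is at least $2^{-19}$ in both cases. ∎

## Appendix III: Proof of Theorem 3

Let $\nu_n$ be the counting measure of $n$ independent uniform points in the unit square. We use two known results, in which $C_0$ and $c_0$ are positive absolute constants.

**(A)** (Leighton and Shor [11]; in this form, [14, Theorem 1.1].) W.h.p., there is a coupling of $\nu_n/n$ with Lebesgue measure that moves no mass farther than $C_0n^{-1/2}\ln^{3/4}n$.

**(B)** (Shor [12].) Call a subset $D$ of the square a *lower layer* if it is closed under decreasing either coordinate. For large $n$,
$$\mathbb E\sup_{D\text{ lower layer}}\big|\nu_n(D)-n\,\mathrm{area}(D)\big|\ge c_0\sqrt n\ln^{3/4}n .$$
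This is the lower bound for up-right matching, in the discrepancy form given by Hall's theorem.

Divide the square into $L^2$ equal half-open cells, identified with $V$. Generate each index as the cell of a uniform point.

*(i)* Apply (A) with $n=k$, and rescale so that the cells have side one. The uniform measure of density $b$ is carried to the $k$ points with displacement at most $u=C_0b^{-1/2}\ln^{3/4}k$. For large $c_2$, we have $6u\le\eta$.

Inside the square, the boundary of the union of the cells of $U$ consists of at most $|\partial U|$ unit segments. Any mass that enters or leaves this union starts within distance $u$ of one of them. Therefore, for all $U$,
$$|\xi(U)|\le b(2u+\pi u^2)|\partial U|\le\eta b|\partial U| .$$
Lemmas 2 and 1 now give the claim.

*(ii)* Let $n=k+\lceil c_1\sqrt k\ln^{3/4}k\rceil$. Moving one point changes the supremum in (B) by at most one. By the bounded differences inequality, w.h.p. there is a set $D$, either a lower layer or the complement of one, with
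$$\nu_n(D)\le k\,\mathrm{area}(D)+(n-k)-\tfrac12c_0\sqrt k\ln^{3/4}k. \tag{6}$$

Let $U$ be the set of cells contained in $D$. On each diagonal of slope one, at most one cell meets both $D$ and its complement. Hence $|U|\ge q\,\mathrm{area}(D)-2L$.

The set $U$ meets each row and each column of cells in an interval, so $|\partial U|\le4L$. There are then at most $4\tau^2L$ mixed blocks, and so $|U|-|U^\circ|\le4\tau^2L$. Consequently,
$$b|U^\circ|\ge k\,\mathrm{area}(D)-5\tau^2bL=k\,\mathrm{area}(D)-5\tau\sqrt{\alpha k}.$$
Choose $c_1$ so that $c_1+5\tau\sqrt{c_1}<c_0/2$. By (6), for large $k$, fewer than $b|U^\circ|$ of the first $n$ rows have their index in $U$. Thus $r(M_n)<k$. ∎

## Appendix IV: Proof of Theorem 4

Put $\kappa=\tau^d/2-\ln2$, so that $\alpha/\alpha^*=\kappa b/\ln k$. The letter $C$ denotes positive constants that depend only on $d$ and $\tau$. Steps 1–4 prove (i), and so assume that $\kappa b\ge(1+\delta)\ln k$.

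**Step 1: Decomposition into contours.** Orient each edge in the positive coordinate direction. Let $\nabla$ be the discrete gradient, $\nabla^*$ its adjoint, and $\Delta=\nabla^*\nabla$. The operator $\Delta$ is invertible on functions with sum zero. Regard $\xi$ as such a function on $V$, and put $J=\nabla\Delta^{-1}\xi$. Then $\nabla^*J=\xi$, so
$$\xi(U)=\langle\nabla\mathbf 1_U,J\rangle. \tag{7}$$

Let $U$ be admissible, and join two of its mixed blocks when their cubes intersect. For a connected component $\sigma$, let $g_\sigma$ equal $\nabla\mathbf 1_U$ on the edges inside the cubes of $\sigma$, and zero elsewhere. We call $g_\sigma$ a *contour*. Its *size* is the number of edges in its support.

The cubes containing a given edge of $\partial U$ are all mixed, and they intersect each other. Hence $\nabla\mathbf 1_U=\sum_\sigma g_\sigma$, and
$$\text{on the edges of }Q_v,\qquad g_\sigma=\begin{cases}\nabla\mathbf 1_U,&v\in\sigma,\\0,&v\notin\sigma.\end{cases} \tag{8}$$
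Define
$$H(g_\sigma)=\langle g_\sigma,J\rangle+b\sum_{v\in\sigma}\phi_v(U).$$
This depends on $U$ only through $g_\sigma$. Indeed, $\sigma$ is the set of blocks on whose cubes $g_\sigma$ is not identically zero, and a nonconstant $\{0,1\}$-valued function on a cube is determined by its gradient.

By (2) and (7), $H(U)=\sum_\sigma H(g_\sigma)$. An admissible set is determined by its contours, so
$$Z\le\prod_g\big(1+2^{-H(g)}\big)-1\le\exp\Big(\sum_g2^{-H(g)}\Big)-1, \tag{9}$$
where $g$ runs over the distinct contours of admissible sets. It suffices to show that the last sum tends to zero in probability.

**Step 2: Large contours.** Let $g$ be any fixed edge function with values in $\{0,\pm1\}$ and support of size $p\ge1$. Put $f=\Delta^{-1}\nabla^*g$. If $\omega_1,\dots,\omega_k$ are the indices of the first $k$ rows, then
$$\langle g,J\rangle=\langle f,\xi\rangle=\sum_{i\le k}f(\omega_i).$$
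The terms are independent and centered, with total variance $b\|f\|_2^2$.

At a frequency $\theta\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$, the eigenvalue of $\Delta$ is $\sum_j|e^{\mathrm i\theta_j}-1|^2\ge4|\theta|^2/\pi^2$. View $g$ as a vector field on $V$, with Fourier transform $\hat g$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|f\|_2^2\le\frac Cq\sum_{\theta\ne0}\frac{|\hat g(\theta)|^2}{|\theta|^2}. \tag{10}$$
Here $|\hat g|\le p$ and $q^{-1}\sum_\theta|\hat g(\theta)|^2=p$. Since $d\ge3$, we also have $q^{-1}\sum_{0<|\theta|\le t}|\theta|^{-2}\le Ct^{d-2}$. Splitting (10) at $t=p^{-1/d}$ yields
$$\|f\|_\infty^2\le\|f\|_2^2\le Cp^{1+2/d}\le Cp^{5/3}.$$
By Bernstein's inequality,
$$\Pr\big[\langle g,J\rangle>\eta bp/3\big]\le\exp(-bp^{1/6}/C). \tag{11}$$

Call two edges *linked* if they are within $\ell_\infty$-distance $2\tau$. This defines a graph of bounded degree, in which the support of every contour is connected. There are therefore at most $qC^p$ functions $g$ as above with connected support of size $p$.

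Fix a constant $p_0$ such that $\eta p_0\ln2\ge2\kappa$, and such that the bound in (11) is at most $e^{-2\kappa b}\le k^{-2}$ for $p=p_0$. Take a union bound over supports and signs. W.h.p., every connected set $E$ of $p_0$ edges satisfies $\sum_{e\in E}|J(e)|\le\eta bp_0/3$.

A connected set of $p\ge p_0$ edges is covered by at most $3p/p_0$ connected sets of size $p_0$. To see this, walk around a spanning tree, cut the $2p-1$ visits into pieces of at most $p_0$ visits, and enlarge each piece to size $p_0$.

Hence, w.h.p., every contour of size $p\ge p_0$ has $|\langle g,J\rangle|\le\eta bp$. As in (2), its sum of the $\phi_v$ is at least $2\eta p$, so $H(g)\ge\eta bp$. These contours contribute at most
$$q\sum_{p\ge p_0}C^p2^{-\eta bp}=O(1/k)$$
to the sum in (9).

**Step 3: The form of small contours.** Let $g=g_\sigma$ be a contour of $U$ of size less than $p_0$. The cubes of $\sigma$ lie in a box $B$ whose side is bounded by a constant. Recall that $L\to\infty$.

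Every unit square lies in a cube, so by (8) the circulation of $g$ around it is zero. In each coordinate direction, there is also a circle of the torus that avoids $B$, and $g$ vanishes on it. These squares and circles generate all cycles. Hence $g=\nabla h$ for some function $h$.

By (8), $h-\mathbf 1_U$ is constant on each cube of $\sigma$, and hence on their union. Normalize this constant to zero. Every other vertex is joined to the union by a path on which $g=0$. So $h=\mathbf 1_W$ for some set $W\neq\emptyset,V$. The mixed blocks of $W$ are exactly those of $\sigma$, and so $H(g)=H(W)$.

The complement of $B$ is connected, so $h$ is constant on it. This leaves two cases. In both, we use the bound
$$|S\pm A|\ge y(|S|),\qquad y(x)=(x^{1/d}+\tau-1)^d,$$
for nonempty sets $S$ of bounded diameter. It is the Brunn–Minkowski inequality for $S+[0,1]^d$ and a cube of side $\tau-1$.

*(a) $W\subseteq B$.* Take an edge in the support of $g$, and let $\omega$ be its endpoint in $U$. Since $U$ is admissible, $\omega\in Q_v\subseteq U$ for some $v$. This block is not mixed, so $h=h(\omega)=1$ on $Q_v$. Thus $x=|W^\circ|\ge1$. Since $W\supseteq W^\circ-A$,
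$$H(g)=N(W)-bx,\qquad |W|\ge y(x).$$

*(b) $T=V\setminus W\subseteq B$.* Put $x=|T|\ge1$. Then $W^\circ=V\setminus(T+A)$, and
$$H(g)=b|T+A|-N(T)\ge b\,y(x)-N(T).$$

**Step 4: The weight of small contours.** For any set $S$ and real $t$, the binomial variable $N(S)$ satisfies $\mathbb Ee^{tN(S)}\le\exp(b|S|(e^t-1))$. Write $y=y(x)$. For $t\ge0$, we obtain $\mathbb Ee^{-tH(g)}\le e^{-b\psi}$, where in the two cases
$$\psi_{\rm a}=(1-e^{-t})y-tx,\qquad \psi_{\rm b}=ty-(e^t-1)x .$$
Over $0\le t\le\ln2$, both are maximized at $t=\min\{\ln2,\ln(y/x)\}>0$. We claim that both maxima are at least $\kappa$.

At $x=1$, they equal $\kappa$ and $\tau^d\ln2-1\ge\kappa$. For real $x\ge1$, at the maximizing $t$,
$$y'(x)=(y/x)^{1-1/d}\ge e^{2t/3}.$$
Either $t$ is held at $\ln 2$ or $\partial\psi/\partial t=0$. So the derivatives of the two maxima with respect to $x$ are at least
$$(1-e^{-t})e^{2t/3}-t\ \ge\ 2\sinh(t/2)-t\ \ge\ 0$$
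and
$$te^{2t/3}-(e^t-1)=e^{t/2}\big(te^{t/6}-2\sinh(t/2)\big)\ \ge\ 0 ,$$
respectively. The last inequality uses $2\sinh(t/2)\le te^{t^2/24}$. This proves the claim.

The small contours fall into a bounded number of translation classes, each with at most $q$ members. Fix a class, take its value of $t$, and put $\rho=t/\ln2\in(0,1]$. As in Gallager's bound [19],
$$\mathbb E\Big(\sum_{g\text{ in the class}}2^{-H(g)}\Big)^{\rho}\le\sum_{g\text{ in the class}}\mathbb Ee^{-tH(g)}\le qe^{-\kappa b}\le k^{-\delta}.$$
Since $\rho$ takes only finitely many values, the contribution of the small contours tends to zero in probability. With Step 2, (9) and Lemma 1, this proves (i).

**Step 5: Proof of (ii).** Now $\kappa b\le(1-\delta)\ln k$, and $\alpha\le\alpha^*\le3\ln k$. Take a Poisson number of rows with mean $(1+\delta/2)k$. This number exceeds $(1+\delta/4)k$ w.h.p.

The number of rows whose chunk contains a given block is Poisson with mean $\mu=(1+\delta/2)\alpha$. By (5), the columns of that block are dependent with probability at least
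$$\sum_{h\ge b}e^{-\mu}\frac{\mu^h}{h!}2^{b-1-h}=2^{b-1}e^{-\mu/2}\Pr[\mathrm{Poisson}(\mu/2)\ge b].$$
The last probability is at least $1/2$, because $\mu/2\ge4b$. The whole expression is thus at least
$$\tfrac14e^{-\kappa b-\delta\alpha/4}\ge\tfrac14k^{-1+\delta/4}.$$
There are $\lfloor L/\tau\rfloor^d=\Omega(k/\ln k)$ blocks with disjoint cubes, and their events are independent. W.h.p., one of these events occurs, and the rank is less than $k$. ∎

## Appendix V: Proof of Theorem 5

Condition on all chunk choices and on the coefficients used by the interior nodes. Linearly independent combinations of independent uniform vectors are again independent and uniform. The dense packets at the sink therefore form a matrix to which Lemma 1 applies, as in the dense-packet method of [1], [3]. Define $\xi$ from the first $k$ of them. It remains to verify the hypothesis of Lemma 2 w.h.p.

Put $w=C\sqrt{b\ln k}$ with $C$ large. For large $c_3$, we have $b\ge\ln k$ and $l\le k$. Two properties hold w.h.p.

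1. For every link, every $\omega$ and every $i\le2k$, the number of $\omega$-packets among the first $i$ departures is within $w$ of $i/q$. The same holds for the first $i$ arrivals. This follows from Chernoff's bound and a union bound.
2. Suppose that a node sends an $\omega$-packet when the rank of the transfer vectors it holds for $\omega$ exceeds the rank of those it has sent by at least $4\log_2k$. Then the packet raises the latter rank. Each of the at most $2k^2$ packets violates this with probability at most $k^{-4}$.

Fix $\omega$. Let $z_j$ be the number of $\omega$-packets on link $j$ minus the rank of their transfer vectors, so that $z_1=0$. If $z_{j+1}>0$, consider the last $\omega$-packet sent on link $j+1$ that does not raise the rank sent. Suppose that it is the $i$th departure on that link.

At that moment, the node holds rank at least $i/q-w-z_j$. By property 2, it has sent rank at least $i/q-w-z_j-4\log_2k$, using at most $i/q+w$ packets. Hence
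$$z_{j+1}\le z_j+2w+4\log_2k\le z_j+3w .$$

So the number of dense $\omega$-packets among the first $i$ arrivals at the sink lies between $i/q-(3l-2)w$ and $i/q+w$. For large $c_3$, at least $3k/2$ dense packets arrive in total. When the $k$th arrives, the counts have average $b$, and therefore $\|\xi\|_\infty\le3lw$.

Transfer vectors do not depend on how the chunks overlap. The law of $\xi$ is thus invariant under all permutations of $V$. Condition on the multiset of its values, assuming $\|\xi\|_\infty\le3lw$. Its coordinates are then centered, and are negatively associated, as is any uniformly permuted list [20]. Hoeffding's inequality applies separately to the positive and negative parts of any function $f$, giving
$$\Pr\big[|\langle f,\xi\rangle|>t\big]\le4\exp\Big(-\frac{t^2}{72\,l^2w^2\|f\|_2^2}\Big).$$

The definition of $J$ and the relations (7) and (10) hold in every dimension. For an edge $e$, we have $J(e)=\langle f,\xi\rangle$ with $f=\Delta^{-1}\nabla^*\mathbf 1_e$. By (10), $\|f\|_2^2\le C\ln k$ if $d=2$, and $\|f\|_2^2\le C$ if $d\ge3$.

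For $t=\eta b$ and large $c_3$, the probability above is at most $4k^{-2}$. So w.h.p. $|J(e)|\le\eta b$ for every edge. By (7), $|\xi(U)|\le\eta b|\partial U|$ for all $U$, as required. ∎

## Appendix VI: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $n=k+m$ and $a=(2-\delta)\ln k$. Let $p_i$ be the probability that a row is nonzero in column $i$, and $p_{ij}$ the probability that it is nonzero in both columns $i$ and $j$. Then $\sum_ip_i\le a/2$ and $\sum_jp_{ij}\le ap_i$.

At least $\delta k/4$ columns have $p_i\le(1-\delta/4)(\ln k)/k$. Let $Y$ count the zero columns among them, so that $\mathbb EY=\Omega(k^{\delta/4})$. The covariance of the indicators for columns $i$ and $j$ is
$$(1-p_i-p_j+p_{ij})^n-(1-p_i)^n(1-p_j)^n\le np_{ij}(1-p_i)^{n-1}.$$
Summing gives $\operatorname{Var}Y=O(\ln^2k)\,\mathbb EY$. By Chebyshev's inequality, $Y>0$ w.h.p. ∎

*Proof of Lemma 4.* Select $k$ independent rows, which takes no packet operations. Halve the $L\times L$ array of indices recursively, always splitting the longer side, until single indices remain. Each resulting rectangle $P$ has bounded aspect ratio, and so has $O(\sqrt{|P|})$ mixed blocks.

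Process the rectangles from the smallest upward, with the following invariant. After $P$ is processed, the columns of $P^\circ$ have been eliminated using pivot rows with index in $P$. The remaining rows of $P$ are supported on its mixed blocks. Being independent, they number $O(b\sqrt{|P|})$. For a single index, there is nothing to eliminate.

To process $P$, collect the remaining rows of its two halves and eliminate the remaining columns of $P^\circ$. Pivots exist among these rows, because the remaining square matrix is nonsingular and its other rows vanish on these columns. This step involves $O(b\sqrt{|P|})$ rows and columns. It takes $O(b^2|P|)$ packet operations, as does the later back substitution for its pivots.

Summing over the $O(\ln q)$ levels gives $O(b^2q\ln q)=O(\alpha k\ln k)$ packet operations. ∎
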